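\documentclass[review,3p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\lp}{\underline{p}}
\newcommand{\up}{\overline{p}}
\newcommand{\qlo}{\underline{q}}
\newcommand{\qhi}{\overline{q}}

\begin{document}

\begin{frontmatter}

\title{Extended Kalman Filtering for a Nine-Compartment Epidemic Model\textendash\\
A Short Proof of the Local Mean-Square Error Bound
on Finite Windows and along Bounded Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Melhani et al.\ estimate the nine compartments of an epidemic model from
hospitalizations, fatalities and vaccinations with an extended Kalman filter
(EKF). Their main theorem bounds the mean-square error, for small initial error,
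by a decaying exponential plus a constant. Its proof uses three orders of Lie
derivatives, a numerically evaluated observability Gramian, a Riccati theorem and
a general EKF stability theorem. We give a short proof that uses none of these.
The nonlinear terms cancel in the sum of the susceptible, exposed and vaccinated
compartments, and the linear equations that remain control the whole state
through the outputs. This bounds the filter covariance, and one induction bounds
the error.

For small initial error and bounded inputs, we obtain the inequality in both
settings of the original paper: with Gaussian noise on any finite window, such as
its $150$-day window, and for all times under its standing assumption that states
and estimates stay in a compact set. For small bounded noise, only the true state
has to stay bounded, and the error floor is proportional to the noise variance.
Some restriction is necessary: with nondegenerate Gaussian process noise and a
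transmission rate bounded away from zero, no predictor has bounded mean-square
error over an infinite horizon.
\end{abstract}

\end{frontmatter}

%%=============================================================
\section{Introduction}
%%=============================================================

\subsection{Motivation and Context}

Surveillance data cover only a few compartments of an epidemic, and the others
must be inferred from a model. Melhani et al.~\cite{melhani} do this with an EKF
for a nine-compartment model calibrated on the third COVID-19 wave in
Italy~\cite{companion}. Their main result~\cite[Theorem~2]{melhani} states that,
for small initial error and small noise covariances, the prediction error $\xi_k$
satisfies
\begin{equation}
\EE\|\xi_k\|^2\;\le\;\vartheta^k\,\EE\|\xi_0\|^2\,\frac{\up}{\lp}
+\frac{\nu}{1-\vartheta}
\label{eq:main}
\end{equation}
with constants $0<\vartheta<1$, $\nu>0$ and $0<\lp\le\up$. The noise there is
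Gaussian and the inputs are defined on a $150$-day window. The proof also assumes
that the states and the filter iterates remain in a compact
set~\cite[Lemma~3, Step~2]{melhani}. The purpose of this paper is to
prove~\eqref{eq:main} directly from the model equations.

\subsection{Limitations of Existing Approaches}

The proof in~\cite{melhani} checks the hypotheses of the stability theorem of
Reif, G\"unther, Yaz and Unbehauen~\cite{reif}. The difficult hypothesis is a
uniform bound on the filter covariance, and its treatment has two drawbacks.

\emph{First}, it goes through observability, which is delicate for this model.
The observability matrix built from two orders of Lie derivatives is singular at
the calibrated parameters, so a third order is needed. Positivity of the discrete
Gramian is then checked numerically at sampled states.

\emph{Second}, the upper covariance bound is derived from the measurement-free
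recursion. The estimate given there has a growth factor larger than one, so it
does not yield a bound independent of time.

General EKF results do not remove the model-specific work. Those of Song and
Grizzle~\cite{song} and Krener~\cite{krener} start from observability hypotheses.
The recent bound of Dash and Dey~\cite{dash} assumes a contractive one-step map,
whereas here the cumulative fatalities give every Jacobian the eigenvalue $1$.
Table~\ref{tab:comparison} compares our proof with that of~\cite{melhani}, which
is the only earlier one we know for this model.

\begin{table}[htbp]
\centering
\caption{Ingredients of the two proofs.}
\label{tab:comparison}
\small
\begin{tabular}{p{0.17\textwidth}p{0.40\textwidth}p{0.34\textwidth}}
\toprule
\textbf{Task} & \textbf{Melhani et al.~\cite{melhani}} & \textbf{This work}\\
\midrule
Use of the outputs & Lie derivatives to order three, a $9\times9$ determinant,
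kernel analysis, numerical Gramian & Three contracting linear recursions
(Lemma~\ref{lem:detect})\\
Covariance bound & Cited Riccati theorem & One telescoping sum
(Lemma~\ref{lem:cov})\\
Invertible Jacobian & Checked numerically & Not needed\\
Error bound & Cited theorem~\cite{reif} & One induction
(Lemma~\ref{lem:path}), then expectations\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Origin of the ideas.}
The general tools below are classical, although we prove what we use. That
detectability can replace observability for time-varying Kalman filters is due to
Anderson and Moore~\cite{anderson}. Removing terms by treating them as unknown
inputs is the idea of strong detectability~\cite{hautus}; see~\cite{cunniffe} for
unknown-input observers in epidemiology. Variational covariance bounds appear
in~\cite{baras,krener}. The trajectory in Lemma~\ref{lem:cov} is a least-squares
smoothing trajectory~\cite{rts}, and Rawlings, Quah and M\"uller~\cite{rawlings}
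bound such trajectories by their cost for time-invariant systems. The weighted
norm in Lemma~\ref{lem:path} is that of Deyst and Price~\cite{deyst}, and the
local argument follows the pattern of~\cite{song,reif}. What we add is the
reduction of this model in Lemma~\ref{lem:detect} and the short route from it
to~\eqref{eq:main}.

\subsection{Contributions of This Work}

\emph{Scope note.} We reprove the convergence theorem of~\cite{melhani}. Its
separate observability proposition is neither used nor reproved. All error bounds
below assume small initial error, bounded inputs, positive definite tuning
matrices and the parameter conditions~\eqref{eq:params}, which the calibrated
model satisfies.

\begin{itemize}
\item \textbf{Detectability.} Along any bounded sequence of linearization points,
bounded outputs and disturbances force a bounded linearized state
(Lemma~\ref{lem:detect}). This needs no active epidemic, no positive vaccination
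rate and no asymmetry between strains.
\item \textbf{Convergence theorem.} Theorem~\ref{thm:main}
proves~\eqref{eq:main} for Gaussian noise on any finite window. It also proves it
for all times when states and estimates are bounded, or when the state is bounded
and the noise is uniformly small.
\item \textbf{Range of validity.} With nondegenerate Gaussian process noise and
transmission bounded away from zero, \eqref{eq:main} cannot hold for all times
(Proposition~\ref{prop:no}). This fact is not used in the proof of the theorem.
\end{itemize}

Section~\ref{sec:model} recalls the model. Sections~\ref{sec:detect}
and~\ref{sec:ekf} contain the entire proof, and Section~\ref{sec:conclusion}
discusses its limits. Proposition~\ref{prop:no} is in the appendix.

%%=============================================================
\section{Mathematical Model}
\label{sec:model}
%%=============================================================

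\subsection{Compartmental Structure}

The state is $x=[S,E,V,I_1,I_2,P,H,R,F]^\top$. Its entries count the susceptible,
exposed and vaccinated individuals, three infectious classes, the hospitalized,
the recovered and the dead. We collect the infectious classes in
$J=[I_1,I_2,P]^\top$. We keep the parameter names of~\cite{melhani}, except that
the vaccination rate is called $\omega$. Put
\begin{gather*}
\alpha_1=\gamma_a+\gamma_i+\delta_i+m+r_1+\mu,\qquad
\alpha_2=\gamma_a+\gamma_i+\delta_i+r_2+\mu,\\
\alpha_P=\gamma_a+\gamma_i+\delta_p+\mu,\qquad
\alpha_H=\gamma_r+\delta_h+\mu,\\
D=\begin{bmatrix}1-\alpha_1&0&0\\ m&1-\alpha_2&0\\0&0&1-\alpha_P\end{bmatrix},
\qquad
b=\begin{bmatrix}\rho_1\\1-\rho_1-\rho_2\\\rho_2\end{bmatrix},
\qquad
h=\begin{bmatrix}1\\1.5\\1.5\end{bmatrix}.
\end{gather*}
We assume that all parameters are nonnegative and that
\begin{equation}
N,\ \mu,\ \kappa,\ \gamma_a>0,\qquad
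\alpha_1,\ \alpha_2,\ \alpha_P,\ \mu+\delta_w,\ \rho_1+\rho_2,\ \sigma\le1 .
\label{eq:params}
\end{equation}
The calibrated values satisfy this: $\kappa=\gamma_a=0.2$,
$\mu=3.535\times10^{-5}$, $\delta_w=10^{-3}$, $\rho_1+\rho_2=0.581$,
$\sigma=0.8$ and $\alpha_1,\alpha_2,\alpha_P<0.37$.

\subsection{State-Space Formulation}

The inputs $\beta_k,\omega_k$ are known numbers in a fixed interval
$[0,\overline u]$. Write $\Phi=\beta_kh^\top J/N$ for the force of infection and
$\one$ for a vector of ones. The one-day Euler map $x^+=\varphi_k(x)$
of~\cite{melhani} is
\begin{align}
S^+&=\Lambda+(1-\mu-\omega_k)S+\psi V+\delta_wR-\Phi S,\notag\\
E^+&=(1-\mu-\kappa)E+\Phi S+(1-\sigma)\Phi V,\notag\\
V^+&=(1-\mu-\psi)V+\omega_kS-(1-\sigma)\Phi V,\notag\\
J^+&=DJ+\kappa Eb,\label{eq:J}\\
H^+&=(1-\alpha_H)H+\gamma_a\one^\top J,\label{eq:H}\\
R^+&=(1-\mu-\delta_w)R+\gamma_i\one^\top J+r_1I_1+r_2I_2+\gamma_rH,\label{eq:R}\\
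F^+&=F+\delta_i(I_1+I_2)+\delta_pP+\delta_hH.\notag
\end{align}
With process noise $w_k$ and measurement noise $v_k$, the system is
\begin{equation}
x_{k+1}=\varphi_k(x_k)+w_k,\qquad y_k=Cx_k+v_k,\qquad Cx=[H,F,V]^\top .
\label{eq:system}
\end{equation}

Norms are Euclidean unless marked otherwise. Fix an arbitrary radius $M>1$. The
maps $\varphi_k$ are quadratic with uniformly bounded coefficients. Hence there
are $L$ and $\overline f\ge1$, independent of $k$, such that
\begin{equation}
\begin{aligned}
\|\varphi_k(x)-\varphi_k(\hat x)-\varphi_k'(\hat x)(x-\hat x)\|
&\le L\|x-\hat x\|^2 &&\text{for all }x,\hat x,\\
\|\varphi_k'(x)\|&\le\overline f &&\text{for }\|x\|\le M+1 .
\end{aligned}
\label{eq:taylor}
\end{equation}

%%=============================================================
\section{Detectability Analysis}
\label{sec:detect}
%%=============================================================

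Infection and vaccination only move individuals among $S$, $E$ and $V$. They
therefore cancel in $U=S+E+V$:
\begin{equation}
U^+=\Lambda+(1-\mu)U-\kappa E+\delta_wR .
\label{eq:U}
\end{equation}
Equations~\eqref{eq:J}--\eqref{eq:R} and~\eqref{eq:U} are affine with constant
coefficients. Every Jacobian of $\varphi_k$, at any point, thus satisfies the
same four equations with $\Lambda$ omitted. We use no other rows of the Jacobian.

\begin{lemma}[Bounded outputs give a bounded state]
\label{lem:detect}
There is $c_0\ge1$, depending only on the parameters and $\overline f$, with the
following property. Let $n\ge0$, and for $k<n$ let $A_k$ be the Jacobian of
$\varphi_k$ at any point of norm at most $M+1$. If
$z_0,\dots,z_n\in\mathbb R^9$ satisfy
\[
\|z_0\|\le1,\qquad \|z_{k+1}-A_kz_k\|\le1,\qquad \|Cz_k\|\le1\qquad(0\le k<n),
\]
then $\|z_n\|\le c_0$.
\end{lemma}

\begin{proof}
Name the coordinates of $z_k$ after the compartments. Below, $O(1)$ denotes a
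quantity bounded in terms of the parameters alone. By hypothesis
$H_k,F_k,V_k=O(1)$ for $k\le n-1$.

\emph{Step 1 (exposed and infectious classes).}
By~\eqref{eq:H}, $\one^\top J_k=O(1)$ for $k\le n-2$. We have $\one^\top b=1$ and
\[
\one^\top D=(1-\gamma_a)\one^\top-d^\top,\qquad
d=[\alpha_1-m-\gamma_a,\ \alpha_2-\gamma_a,\ \alpha_P-\gamma_a]^\top\ge0 .
\]
Sum the three rows of~\eqref{eq:J} and substitute the result back
into~\eqref{eq:J}. For $k\le n-3$ this gives
\[
\kappa E_k=d^\top J_k+O(1),\qquad J_{k+1}=(D+bd^\top)J_k+O(1).
\]
The matrix $D+bd^\top$ has nonnegative entries, and each of its columns sums to
$1-\gamma_a$. Thus $\|J_{k+1}\|_1\le(1-\gamma_a)\|J_k\|_1+O(1)$. Summing a
geometric series gives $J_k=O(1)$, and then $E_k=O(1)$, for $k\le n-3$.

\emph{Step 2 (recovered and susceptible classes).}
In the same range, \eqref{eq:R} reads $R_{k+1}=(1-\mu-\delta_w)R_k+O(1)$, so
$R_k=O(1)$. Then~\eqref{eq:U} reads $U_{k+1}=(1-\mu)U_k+O(1)$, so $U_k=O(1)$ and
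$S_k=U_k-E_k-V_k=O(1)$.

Hence $z_k=O(1)$ at $k=\max(n-3,0)$. At most three applications of
$\|z_{k+1}\|\le\overline f\|z_k\|+1$ finish the proof.
\end{proof}

%%=============================================================
\section{EKF Design and Convergence Analysis}
\label{sec:ekf}
%%=============================================================

\subsection{Measurement and Time Updates}

The filter is that of~\cite{melhani}. To keep the compartment letters free, we
write $A_k$, $\Sigma_k$, $\Sigma_k^+$, $R_d$ for its matrices $F_k$, $P_{k|k-1}$,
$P_{k|k}$, $R$:
\begin{equation}
\begin{aligned}
K_k&=\Sigma_kC^\top(C\Sigma_kC^\top+R_d)^{-1},\\
\hat x_{k|k}&=\hat x_{k|k-1}+K_k(y_k-C\hat x_{k|k-1}),\\
\Sigma_k^+&=(I-K_kC)\Sigma_k(I-K_kC)^\top+K_kR_dK_k^\top,\\
\hat x_{k+1|k}&=\varphi_k(\hat x_{k|k}),\qquad
A_k=\varphi_k'(\hat x_{k|k}),\qquad
\Sigma_{k+1}=A_k\Sigma_k^+A_k^\top+Q_d .
\end{aligned}
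\label{eq:ekf}
\end{equation}
We also allow $K_0=0$, which corresponds to starting from $\hat x_{0|0}$ and
$P_{0|0}$. The error is $\xi_k=x_k-\hat x_{k|k-1}$. The tuning matrices are
arbitrary subject to
\begin{equation}
\qlo I\preceq\Sigma_0,\ Q_d,\ R_d\preceq\qhi I,\qquad 0<\qlo\le\qhi .
\label{eq:tuning}
\end{equation}
From now on a \emph{constant} depends only on the parameters and on
$\overline u$, $M$, $\qlo$, $\qhi$.

Put $G_k=A_k(I-K_kC)$ and $B_k=A_kK_k$. Then
\begin{equation}
\Sigma_{k+1}=G_k\Sigma_kG_k^\top+B_kR_dB_k^\top+Q_d .
\label{eq:joseph}
\end{equation}
The gain formula says that $(I-K_kC)\Sigma_kC^\top=K_kR_d$. This implies
$\Sigma_k^+=(I-K_kC)\Sigma_k$, which also holds when $K_0=0$. Transposing, we get
\begin{equation}
A_k\Sigma_kG_k^\top=\Sigma_{k+1}-Q_d\quad(k\ge0),\qquad
C\Sigma_kG_k^\top=R_dB_k^\top\quad(k\ge1).
\label{eq:identities}
\end{equation}

\subsection{Uniform Covariance Bounds}

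Set $\lp=\qlo$ and $\up=c_0^2\,\qhi$.

\begin{lemma}[Covariance bounds]
\label{lem:cov}
If $\|\hat x_{k|k}\|\le M+1$ for all $k<n$, then
$\lp I\preceq\Sigma_n\preceq\up I$.
\end{lemma}

\begin{proof}
The lower bound follows from~\eqref{eq:tuning} and~\eqref{eq:joseph}. Let $p$ be
the largest eigenvalue of $\Sigma_n$, with unit eigenvector $\ell_n$. Define
$\ell_k=G_k^\top\ell_{k+1}$ and $g_k=B_k^\top\ell_{k+1}$ for $k<n$, and let
$z_k=\Sigma_k\ell_k$. By~\eqref{eq:identities},
\[
z_0=\Sigma_0\ell_0,\qquad z_{k+1}-A_kz_k=Q_d\ell_{k+1}\quad(0\le k<n),\qquad
Cz_k=R_dg_k\quad(1\le k<n).
\]
Telescoping~\eqref{eq:joseph} gives
\[
p=\ell_0^\top\Sigma_0\ell_0
+\sum_{k<n}\bigl(\ell_{k+1}^\top Q_d\ell_{k+1}+g_k^\top R_dg_k\bigr).
\]
If $0\preceq X\preceq\qhi I$, then $\|Xa\|^2\le\qhi\,a^\top Xa$ for every $a$. So
each vector in the first display has norm at most $\sqrt{\qhi p}$, and so does
$Cz_0$. Lemma~\ref{lem:detect}, after rescaling, yields
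$p=\|z_n\|\le c_0\sqrt{\qhi p}$. Hence $p\le\up$.
\end{proof}

\subsection{Convergence of the Estimation Error}

Write $\zeta_k=\|w_k\|+\|v_k\|$. The next lemma is deterministic.

\begin{lemma}[Pathwise error bound]
\label{lem:path}
There are constants $\epsilon^*,\zeta^*,c_3>0$ and $0<\vartheta<1$ such that the
following holds. If $\|\xi_0\|\le\epsilon^*$, and if $\|x_j\|\le M$ and
$\zeta_j\le\zeta^*$ for all $j<k$, then
\begin{equation}
\|\xi_k\|^2\le\vartheta^k\|\xi_0\|^2\,\frac{\up}{\lp}
+c_3\sum_{j<k}\vartheta^{k-1-j}\zeta_j^2 .
\label{eq:path}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1 (one filter step).}
Let $a_j=\|\Sigma_j^{-1/2}\xi_j\|$ and
$e_j=x_j-\hat x_{j|j}=(I-K_jC)\xi_j-K_jv_j$. If $\Sigma_j\preceq\up I$, then
$\|K_j\|\le\up/\qlo$, so for a constant $c_1\ge1$
\begin{equation}
\|e_j\|\le c_1(a_j+\zeta_j).
\label{eq:post}
\end{equation}
By~\eqref{eq:taylor},
\[
\xi_{j+1}=G_j\xi_j-B_jv_j+w_j+\phi_j,\qquad\|\phi_j\|\le L\|e_j\|^2 .
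\]
Suppose that also $\Sigma_{j+1}\preceq\up I$, and put
$\theta=(1-\qlo/\up)^{1/2}<1$. By~\eqref{eq:joseph},
\[
G_j\Sigma_jG_j^\top\preceq\Sigma_{j+1}-\qlo I\preceq\theta^2\Sigma_{j+1},\qquad
\qlo B_jB_j^\top\preceq\Sigma_{j+1},\qquad \qlo I\preceq\Sigma_{j+1}.
\]
Thus $\Sigma_{j+1}^{-1/2}G_j\Sigma_j^{1/2}$ has norm at most $\theta$, while
$\Sigma_{j+1}^{-1/2}B_j$ and $\Sigma_{j+1}^{-1/2}$ have norm at most
$\qlo^{-1/2}$. For $\zeta_j\le1$, the triangle inequality and~\eqref{eq:post}
give
\begin{equation}
a_{j+1}\le\theta a_j+c_2(a_j^2+\zeta_j),\qquad c_2=\qlo^{-1/2}(1+2Lc_1^2).
\label{eq:step}
\end{equation}

\emph{Step 2 (induction).}
Choose
\[
\vartheta=\frac{1+\theta}2,\qquad
\eta=\min\Bigl\{\frac{\vartheta-\theta}{c_2},\frac1{2c_1}\Bigr\},\qquad
\zeta^*=\eta\min\Bigl\{1,\frac{1-\vartheta}{c_2}\Bigr\},\qquad
\epsilon^*=\eta\,\qlo^{1/2}.
\]
We claim that for each $j\le k$ we have $a_j\le\eta$, and
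$\|\hat x_{l|l}\|\le M+1$ for all $l<j$. This is true for $j=0$. Assume it for
some $j<k$. Lemma~\ref{lem:cov} gives $\Sigma_j\preceq\up I$, so $\|e_j\|\le1$
by~\eqref{eq:post}, and therefore $\|\hat x_{j|j}\|\le M+1$. Now
Lemma~\ref{lem:cov} gives $\Sigma_{j+1}\preceq\up I$, and~\eqref{eq:step} gives
\[
a_{j+1}\le\vartheta a_j+c_2\zeta_j\le\eta .
\]
This proves the claim. By convexity of the square,
$a_{j+1}^2\le\vartheta a_j^2+c_2^2\zeta_j^2/(1-\vartheta)$ for $j<k$. Iterate,
and use $\|\xi_k\|^2\le\up a_k^2$ and $a_0^2\le\|\xi_0\|^2/\lp$. The result
is~\eqref{eq:path} with $c_3=\up c_2^2/(1-\vartheta)$.
\end{proof}

\subsubsection*{The convergence theorem}

Bounds on random quantities in the following hypotheses are meant almost surely.

\begin{theorem}[Local mean-square bound for the EKF error]
\label{thm:main}
Consider the system~\eqref{eq:system} and the filter~\eqref{eq:ekf}
under~\eqref{eq:params} and~\eqref{eq:tuning}, with inputs in $[0,\overline u]$.
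For every $M>1$ there are constants $\epsilon^*,\zeta^*,c>0$, $0<\vartheta<1$ and
$0<\lp\le\up$ with the following property. Let $\delta^*>0$ be arbitrary, and
suppose that
\[
\|\xi_0\|\le\epsilon^*,\qquad
\EE\|w_k\|^2,\ \EE\|v_k\|^2\le\delta\le\delta^*\quad\text{for all }k .
\]
Then~\eqref{eq:main} holds in each of these cases.
\begin{enumerate}
\item[(a)] \emph{Gaussian noise on a window.} Let $n\ge1$ and let $w_k,v_k$ be
centered Gaussian. Suppose that the noise-free trajectory from $x_0$ has norm at
most $M-1$ up to time $n$. Then~\eqref{eq:main} holds for $0\le k\le n$ with
$\nu=c\delta+c'\delta^2$, where $c'$ may depend also on $n$ and $\delta^*$.
\item[(b)] \emph{Bounded states and estimates.} If
$\|x_k\|,\|\hat x_{k|k}\|\le M$ for all $k$, then~\eqref{eq:main} holds for all
$k\ge0$ with $\nu=c\delta+c\,\mathbb P(\sup_j\zeta_j>\zeta^*)$.
\item[(c)] \emph{Bounded states and small noise.} If $\|x_k\|\le M$ and
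$\zeta_k\le\zeta^*$ for all $k$, then~\eqref{eq:main} holds for all $k\ge0$ with
$\nu=c\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
The case $k=0$ is clear, so let $k\ge1$. Let $\Omega_k$ be the event that
$\|x_j\|\le M$ and $\zeta_j\le\zeta^*$ for all $j<k$. Since
$\EE\zeta_j^2\le4\delta$, Lemma~\ref{lem:path} gives
\begin{equation}
\EE\|\xi_k\|^2\le\vartheta^k\,\EE\|\xi_0\|^2\,\frac{\up}{\lp}
+\frac{4c_3\delta}{1-\vartheta}+\EE\bigl[\|\xi_k\|^2;\Omega_k^{\mathrm c}\bigr].
\label{eq:split}
\end{equation}
It remains to bound the last term. In case~(c) it is zero. In case~(b),
$\xi_k=x_k-\varphi_{k-1}(\hat x_{k-1|k-1})$ is bounded by a constant and
$\Omega_k^{\mathrm c}\subset\{\sup_j\zeta_j>\zeta^*\}$, which gives the claim.

In case~(a), let $Z=\max_{j<n}\zeta_j$ and
$Z_*=\min\{\zeta^*,1/(n\overline f^{\,n})\}$. If $Z\le Z_*$, then by induction
and~\eqref{eq:taylor} the state $x_j$ is within $j\overline f^{\,j}Z\le1$ of the
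noise-free trajectory for $j\le n$. So $\Omega_k^{\mathrm c}\subset\{Z>Z_*\}$.

On that event a crude bound is enough. For $j\le n$ put
$t_j=1+Z+\|x_j\|+\|\hat x_{j|j-1}\|+\|\Sigma_j\|$. For $j<n$ we have
$\|K_j\|\le t_j/\qlo$, so $\hat x_{j|j}$ and $A_j$ are $O(t_j^2)$. Also
$\Sigma_j^+\preceq\Sigma_j$. Hence $t_{j+1}=O(t_j^5)$, while $t_0=O(1+Z)$. With
$s=5^n$ it follows that $\|\xi_k\|\le t_k=O_n((1+Z)^s)$, which is $O_n(Z^s)$ when
$Z>Z_*$. Finally, a centered Gaussian vector $g$ satisfies
$\EE\|g\|^{2s}=O_s((\EE\|g\|^2)^s)$. The last term of~\eqref{eq:split} is
therefore $O_n(\EE Z^{2s})=O_n(\delta^s)$, and
$\delta^s\le(\delta^*)^{s-2}\delta^2$.
\end{proof}

\begin{remark}[Recovering the theorem of Melhani et al.]
In~\cite{melhani}, $\EE\|w_k\|^2=\operatorname{tr}Q_d$ and
$\EE\|v_k\|^2=\operatorname{tr}R_d$, so its trace conditions are our noise
conditions with $\delta=\delta^*$. Its tuning matrices are diagonal and positive
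definite. Its $P_{0|0}$ is built from fixed percentages of the initial estimate.
Every coordinate of its $x_0$ exceeds $400$, so if we also require
$\epsilon^*\le1$, one pair $\qlo,\qhi$ serves all admissible initial estimates.

Choose $M$ so that the noise-free trajectory has norm at most $M-1$ on the
$150$-day window. Case~(a) is then~\cite[Theorem~2]{melhani} on the whole window
where the inputs are defined, with Gaussian noise and no compactness assumption.
Since $\delta^*$ is arbitrary, it covers the covariances actually used there. If
instead $M$ bounds the compact set assumed in~\cite{melhani}, case~(b) gives the
theorem for all $k\ge0$ with $\nu=c\delta^*+c$. We state~(b) for general noise
because nondegenerate Gaussian process noise cannot keep the state in a compact
set almost surely.
\end{remark}

\begin{remark}[Interpretation]
For bounded states and estimates, \eqref{eq:main} with an unspecified $\nu$ could
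be obtained just by taking $\nu$ large. The same is true on a finite window once
the moments are known to be bounded. Theorem~\ref{thm:main} says more. The
constants $\vartheta$, $\up/\lp$, $\epsilon^*$ and $c$ do not depend on the
horizon for fixed $M$, and in cases~(a) and~(c) the floor is $O(\delta)$. In
particular, without noise, a small initial error decays exponentially along any
trajectory of norm at most $M$.
\end{remark}

%%=============================================================
\section{Conclusion}
\label{sec:conclusion}
%%=============================================================

The local error bound of~\cite{melhani}, on finite windows and along bounded
trajectories, follows from the linear balance equations of the model.
Hospitalizations control the total number of infectious individuals. That total
controls the exposed class and each infectious class, and waning and natural
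mortality damp what remains. The nonlinear terms enter only through the bounds
that any quadratic map satisfies.

\subsection*{Limitations and Directions for Future Work}

The constants are conservative. The constant $c_0$ contains a factor $1/\mu$, and
$c'$ grows very quickly with the window length. Like those of~\cite{melhani},
they do not certify convergence from the $\pm20\%$ initial errors used in its
experiments. A time-uniform theory with unbounded noise would have to change the
stochastic model, as the appendix shows. One candidate is noise that preserves
nonnegativity and the population size.

\appendix

\section{Gaussian Noise on an Infinite Horizon}

This appendix shows that the finite window in Theorem~\ref{thm:main}(a) cannot be
removed. The mechanism is related to the moment divergence of Euler schemes with
superlinear drift found by Hutzenthaler, Jentzen and Kloeden~\cite{hjk}.

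\begin{proposition}[No time-uniform bound under Gaussian noise]
\label{prop:no}
Assume~\eqref{eq:params}, let $x_0$ be deterministic, and let
$\beta_k\ge\underline\beta>0$ for all $k$. Let all the $w_k$ and $v_k$ be
independent, with $w_k\sim\mathcal N(0,Q)$ for a diagonal $Q\succ0$. If each
$\hat x_{k+1|k}$ is any measurable function of $y_0,\dots,y_k$, then
$\EE\|\xi_k\|^2\to\infty$.
\end{proposition}

\begin{proof}
\emph{Step 1 (reduction to the true state).}
For $k\ge1$, condition on every noise coordinate except the $I_1$ coordinate of
$w_{k-1}$. This fixes $y_0,\dots,y_k$ and $S_k$. The variable $S_{k+1}$ is then
affine in the remaining coordinate, with slope $-\beta_kS_k/N$. Taking its
conditional variance gives
\[
\EE\|\xi_{k+1}\|^2\ge\lambda_{\min}(Q)\,(\underline\beta/N)^2\,\EE S_k^2 .
\]
So it suffices to prove $\EE S_k^2\to\infty$.

\emph{Step 2 (leading coefficients).}
Let $g=\one^\top Q^{-1}w_0/(\one^\top Q^{-1}\one)$. This is a centered Gaussian
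variable of variance $\tau^2>0$, independent of $w_0-g\one$. Condition on
$w_0-g\one$ and on all later noise. Each coordinate of $x_k$ is now a polynomial
in $g$. Put $d_0=d_1=1$ and $d_{k+1}=d_k+d_{k-1}$. By induction on $k\ge1$, the
coordinates $S_k,E_k,V_k$ have degree at most $d_k$, and the others have degree
at most $d_{k-1}$.

Let $\tilde S_k,\tilde E_k,\tilde V_k$ be the coefficients of $g^{d_k}$, all
equal to $1$ at $k=1$. Let $\tilde\Phi_k$ be the coefficient of $g^{d_{k-1}}$ in
$\beta_kh^\top J_k/N$. Only the bilinear terms reach degree $d_{k+1}$, so
\[
\tilde S_{k+1}=-\tilde\Phi_k\tilde S_k,\qquad
\tilde V_{k+1}=-(1-\sigma)\tilde\Phi_k\tilde V_k,\qquad
\tilde E_{k+1}=-\tilde S_{k+1}-\tilde V_{k+1}.
\]
Thus $\tilde V_k$ is a nonnegative multiple of $\tilde S_k$, and
$|\tilde E_k|\ge|\tilde S_k|$. Moreover
\[
\tilde\Phi_1=\frac{\beta_1}{N}h^\top\one>0,\qquad
\tilde\Phi_2=\frac{\beta_2}{N}h^\top(D\one+\kappa b)>0,\qquad
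\tilde\Phi_k=\frac{\beta_k\kappa}{N}(h^\top b)\,\tilde E_{k-1}\quad(k\ge3).
\]
All these coefficients are deterministic, and $\tilde S_2,\tilde S_3\ne0$. Since
$h^\top b\ge1$, we have
$|\tilde S_{k+1}|\ge\gamma|\tilde S_k||\tilde S_{k-1}|$ for $k\ge3$, where
$\gamma=\underline\beta\kappa/N$. Choose $t>0$ such that
$\gamma|\tilde S_k|\ge t^{d_k}$ for $k=2,3$. By induction this inequality holds
for all $k\ge2$.

\emph{Step 3 (second moments).}
By orthogonality of the Hermite polynomials, a polynomial in $g$ of degree $j$
with leading coefficient $a$ has second moment at least $a^2\tau^{2j}j!$. Hence
$\EE S_k^2\ge\gamma^{-2}(t\tau)^{2d_k}\,d_k!\to\infty$.
\end{proof}

\end{document}
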